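\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{fact}{Lemma}
\renewcommand{\thefact}{A\arabic{fact}}

\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Tt}{\widetilde{\Theta}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\toP}{\xrightarrow{\mathbb{P}}}
\newcommand{\toD}{\xrightarrow{\mathcal{D}}}

\begin{document}

\title{A Short Proof of the Oracle Properties of Online Low-Rank Matrix Recovery in Non-stationary Stochastic Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the oracle properties of the two-stage online algorithm of Fu, Zhou, Hu, and Zhao, which recovers a low-rank parameter matrix by thresholding the singular values of the recursive least squares (RLS) estimate. The main observation is that the projected error of the algorithm equals a fixed projection of the RLS error, up to a remainder of the order of the regularization coefficient. One deterministic lemma reduces the following three results to two classical properties of RLS: (i) exact identification of the rank after finitely many observations, (ii) almost sure convergence of the entries at the RLS rate, and (iii) asymptotic normality. Both properties of RLS are proved as well. No hypothesis is added, and two of the original ones are removed, including the requirement that the nonzero singular values be distinct.
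\end{abstract}

\section{Introduction}

\IEEEPARstart{M}{any} multivariate stochastic systems respond to their inputs through only a few linear combinations, so that their parameter matrices have low rank. A natural way to identify such a system is to form an unconstrained estimate and then shrink its singular values. This work concerns the analysis of that procedure when it runs online and the regressors may be generated by feedback.

In signal processing and matrix analysis, singular value thresholding is a basic tool of low-rank recovery \cite{cai}. Its response to noise is described by perturbation theory. Weyl's inequality controls the singular values \cite{horn}, and Wedin's theorem controls the singular subspaces \cite{wedin}. Sharper bounds and expansions for the truncated singular value decomposition (SVD) can be found in \cite{luo,vu}.

In multivariate statistics, rank consistency has been proved for the nuclear norm penalty \cite{bach}, the rank penalty \cite{bunea}, and the adaptive nuclear norm penalty \cite{cdc}. More recently, \cite{zheng} gives finite-sample bounds for thresholded least squares with independent regressors or stable linear dynamics. Limit laws for the nuclear norm penalized estimator, allowing repeated singular values, are derived in \cite{choudhury} for deterministic designs with a convergent normalized Gram matrix.

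In systems and control, feedback can destroy both stationarity and persistent excitation. Lai and Wei \cite{laiwei} established the convergence rate and the asymptotic normality of least squares without either property; see also \cite{chenguo,guo}. Building on this theory, the zero entries of a sparse parameter vector have been identified in finite time by weighted $L_1$ regularization \cite{zhao} and by thresholding \cite{wang}.

In the same setting, Fu, Zhou, Hu, and Zhao \cite{fu} combined recursive least squares (RLS) with the thresholding rule of \cite{cdc} and proved three theorems, jointly called the oracle properties. Their argument imports the RLS error bound and the martingale central limit theorem. It tracks each leading singular vector by comparing powers of matrices and inverting a Vandermonde system, which requires distinct singular values. Normality then comes from the separate limits of four auxiliary matrix sequences. We know of no other proof of these theorems.

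In this paper, we give a simpler proof. The estimated singular subspace enters the projected error only through the product of two quantities, each of the size of the RLS error. The tuning condition that identifies the rank says precisely that such a product is negligible compared with the regularization coefficient. The second stage can therefore be treated on each sample path, before any normalization. In this way we prove, at the full strength of Theorems 1--3 of \cite{fu}, that
\begin{itemize}
\item[(i)] the estimated rank is eventually exact, almost surely;
\item[(ii)] the estimated matrix converges almost surely at the RLS rate;
\item[(iii)] the normalized error is asymptotically normal, now without restriction on the multiplicities of the singular values.
\end{itemize}
No lemma of \cite{fu} is invoked. The two required properties of RLS are proved by classical methods, which are credited where they are used. The only outside inputs are the textbook facts in Appendix \ref{app:pre}.

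Section \ref{sec:alg} describes the system and the algorithm. Section \ref{sec:th} derives the three theorems from three lemmas, whose proofs are in the appendices. Section \ref{sec:ex} gives an example with a repeated singular value, and Section \ref{sec:con} concludes.

\textbf{Notations.} We write $\|\cdot\|$ for the Frobenius norm, $\sigma_1(A)\geq\sigma_2(A)\geq\cdots$ for the singular values of $A$, $\otimes$ for the Kronecker product, and $\mathbb{I}\{\cdot\}$ for an indicator. The relation $A_N=O(c_N)$ means that $\|A_N\|\leq Kc_N$ for all large $N$, and $A_N=o(c_N)$ means that $\|A_N\|/c_N\to0$. For random sequences, both are understood almost surely (a.s.), and $K$ may depend on the sample path. The arrows $\toP$ and $\toD$ stand for convergence in probability and in distribution as $N\to\infty$.

\section{Problem Formulation and the Two-Stage Online Algorithm}\label{sec:alg}

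On a probability space with filtration $\{\F_k\}$, consider the system
\begin{align}
y_{k+1}=\Theta^\top\varphi_k+\varepsilon_{k+1},\quad k\geq1,
\end{align}
with regressor $\varphi_k\in\R^d$, output $y_{k+1}\in\R^n$, and noise $\varepsilon_{k+1}\in\R^n$. As in \cite{fu}, $d\geq n$. The unknown matrix $\Theta\in\R^{d\times n}$ has unknown rank $r$. Put
\[
G_N\triangleq\sum_{k=1}^N\varphi_k\varphi_k^\top,\qquad S_N\triangleq\sum_{k=1}^N\varphi_k\varepsilon_{k+1}^\top .
\]
Fix $\mu>0$, let $\lambda_{\max}(N)$ and $\lambda_{\min}(N)$ be the extreme eigenvalues of $G_N+\mu^{-1}I_d$, and set
\[
\delta_N\triangleq\sqrt{\frac{\log\lambda_{\max}(N)}{\lambda_{\min}(N)}}.
\]
Given regularization coefficients $\lambda_N>0$, Algorithm 1 of \cite{fu} proceeds as follows.

\emph{Step 1 (RLS).} Starting from $\Theta_1=0$ and $P_1=\mu I_d$, compute
\begin{align*}
a_N&=(1+\varphi_N^\top P_N\varphi_N)^{-1},\\
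\Theta_{N+1}&=\Theta_N+a_NP_N\varphi_N(y_{N+1}^\top-\varphi_N^\top\Theta_N),\\
P_{N+1}&=P_N-a_NP_N\varphi_N\varphi_N^\top P_N.
\end{align*}

\emph{Step 2 (thresholding).} Take an SVD $\Theta_{N+1}=\sum_{i=1}^ns_iu_iv_i^\top$ with $s_1\geq\cdots\geq s_n$, and let $w_i=(s_i+\delta_N)^{-1}$. The dependence of $s_i,u_i,v_i,w_i$ on $N$ is suppressed. The estimates of $\Theta$ and $r$ are
\begin{align}
X_{N+1}&=\sum_{i=1}^n\max\{s_i-\lambda_Nw_i,0\}\,u_iv_i^\top,\label{eq:X}\\
\widehat r_N&=\max\{0\leq i\leq n:\ s_j\geq\lambda_Nw_j\text{ for all }1\leq j\leq i\}.\label{eq:r}
\end{align}

Let $\Pi$ be the orthogonal projector onto the column space of $\Theta$, and let $\Pi_{N+1}\triangleq\sum_{i\leq r}u_iu_i^\top$. These are the matrices $U^{(1)}{U^{(1)}}^\top$ and $U_{N+1}^{(1)}{U_{N+1}^{(1)}}^\top$ of \cite{fu}.

Step 1 gives $P_{k+1}^{-1}=P_k^{-1}+\varphi_k\varphi_k^\top$ and $P_{k+1}\varphi_k=a_kP_k\varphi_k$. Hence the RLS error $\Tt_k\triangleq\Theta_k-\Theta$ satisfies
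\begin{align}
\Tt_{k+1}&=\Tt_k+a_kP_k\varphi_k(\varepsilon_{k+1}-\Tt_k^\top\varphi_k)^\top,\label{eq:rec1}\\
P_{k+1}^{-1}\Tt_{k+1}&=P_k^{-1}\Tt_k+\varphi_k\varepsilon_{k+1}^\top.\label{eq:rec2}
\end{align}
Summing (\ref{eq:rec2}) and using $P_{N+1}^{-1}=G_N+\mu^{-1}I_d$, we obtain
\begin{align}\label{eq:normal}
G_N\Tt_{N+1}=S_N-\mu^{-1}\Theta_{N+1}.
\end{align}

\begin{remark}
By \cite{cdc}, $X_{N+1}$ minimizes $\frac12\|\Theta_{N+1}-X\|^2+\lambda_N\sum_iw_i\sigma_i(X)$. This motivates Step 2, but it is not used below.
\end{remark}

\section{Theoretical Properties of the Algorithm}\label{sec:th}

The assumptions are numbered as in \cite{fu}.

\begin{assumption}\label{a1}
Each $\varepsilon_k$ is $\F_k$-measurable, $\E[\varepsilon_{k+1}|\F_k]=0$, and $\sup_k\E[\|\varepsilon_{k+1}\|^\beta|\F_k]<\infty$ a.s.\ for some $\beta>2$.
\end{assumption}

\begin{assumption}\label{a2}
The sequence $\{\varphi_k\}$ is adapted to $\{\F_k\}$.
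\end{assumption}

\begin{assumption}\label{a3}
$\delta_N\to0$ a.s.
\end{assumption}

\begin{assumption}\label{a4}
$\lambda_N=O(\delta_N)$ and $\delta_N^2=o(\lambda_N)$ a.s.
\end{assumption}

\begin{remark}\label{re:tuning}
Since $\lambda_N>0$, Assumption \ref{a4} forces $\delta_N>0$ for large $N$ and $\delta_N^2=o(\delta_N)$. It therefore implies Assumption \ref{a3} and $\lambda_N\to0$. It also shows that the nondecreasing sequence $\log\lambda_{\max}(N)$ is eventually bounded below by a positive number, so $\lambda_{\min}(N)\to\infty$. In particular, $G_N$ is invertible for large $N$, and $G_N^{-1/2}\to0$ a.s.
\end{remark}

We use one lemma for each step of the algorithm. The first is the Lai--Wei bound \cite{laiwei}.

\begin{lemma}\label{lem:rate}
Under Assumptions \ref{a1}--\ref{a4}, $\Tt_{N+1}=O(\delta_N)$ a.s.
\end{lemma}

\begin{IEEEproof}
The inner product of (\ref{eq:rec1}) and (\ref{eq:rec2}) is a telescoping identity for the weighted error. The full argument is in Appendix \ref{app:rate}.
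\end{IEEEproof}

The second lemma is deterministic.

\begin{lemma}\label{lem:det}
Apply Step 2 to any matrices $\Theta_{N+1}=\Theta+\Tt_{N+1}$ and any positive numbers $\delta_N,\lambda_N$ such that
\begin{align}\label{eq:hyp}
\Tt_{N+1}=O(\delta_N),\qquad\delta_N^2=o(\lambda_N),\qquad\lambda_N\to0.
\end{align}
Then $\widehat r_N=\mathrm{rank}(X_{N+1})=r$ for all large $N$, and
\begin{align}\label{eq:det}
X_{N+1}=\Pi_{N+1}\Theta_{N+1}+O(\lambda_N),\qquad\Pi_{N+1}=\Pi+O(\delta_N).
\end{align}
\end{lemma}

\begin{IEEEproof}
We compare $s_i(s_i+\delta_N)$ with $\lambda_N$, and apply $I_d-\Pi$ to the equation $s_iu_i=\Theta_{N+1}v_i$. The full argument is in Appendix \ref{app:det}.
\end{IEEEproof}

\subsection{Convergence of the Rank Estimates}

\begin{theorem}\label{th:rank}
Under Assumptions \ref{a1}--\ref{a4}, for almost every $\omega$ there is a finite $N_0(\omega)$ such that
\[
\widehat r_N=\mathrm{rank}(X_{N+1})=r,\qquad N\geq N_0(\omega).
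\]
\end{theorem}

\begin{IEEEproof}
By Lemma \ref{lem:rate}, Assumption \ref{a4}, and Remark \ref{re:tuning}, almost every sample path satisfies (\ref{eq:hyp}). Lemma \ref{lem:det} gives the claim, and also shows that (\ref{eq:det}) holds a.s.
\end{IEEEproof}

\subsection{Convergence of the Entry Estimates}

\begin{theorem}\label{th:err}
Under Assumptions \ref{a1}--\ref{a4},
\[
\|X_{N+1}-\Theta\|=O\left(\sqrt{\frac{\log\lambda_{\max}(N)}{\lambda_{\min}(N)}}\right)\quad\mathrm{a.s.}
\]
In particular, every entry of $X_{N+1}$ converges a.s.\ to the corresponding entry of $\Theta$.
\end{theorem}

\begin{IEEEproof}
Since $\Pi\Theta=\Theta$ and $\lambda_N=O(\delta_N)$, (\ref{eq:det}) gives
\[
X_{N+1}-\Theta=\Pi_{N+1}\Tt_{N+1}+(\Pi_{N+1}-\Pi)\Theta+O(\lambda_N)=O(\delta_N),
\]
and $\delta_N\to0$.
\end{IEEEproof}

\subsection{Asymptotic Normality of the Estimates}

The limit law requires three more assumptions.

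\begin{assumption}\label{a5}
$\E[\varepsilon_{k+1}\varepsilon_{k+1}^\top|\F_k]=\sigma^2I_n$ a.s.\ for a constant $\sigma>0$.
\end{assumption}

\begin{assumption}\label{a6}
For some deterministic positive definite matrices $B_N$,
\[
B_N^{-1}G_N^{1/2}\toP I_d,\qquad\max_{k\leq N}\|B_N^{-1}\varphi_k\|\toP0.
\]
\end{assumption}

\begin{assumption}\label{a7}
The possibly random matrices $C_N$ satisfy $\lambda_N\|C_N\|\toP0$, together with

i) $C_N\Pi G_N^{-1/2}\toP M$ for a constant matrix $M$, if $r<n$;

ii) $C_NG_N^{-1/2}\toP I_d$, if $r=n$.
\end{assumption}

Let $Z$ be a $d\times n$ matrix with independent $\mathcal N(0,\sigma^2)$ entries. The next lemma is the matrix form of the normality theorem in \cite{laiwei}.

\begin{lemma}\label{lem:clt}
Under Assumptions \ref{a1}--\ref{a6}, $G_N^{1/2}\Tt_{N+1}\toD Z$.
\end{lemma}

\begin{IEEEproof}
We use (\ref{eq:normal}) and compute the limiting characteristic function of $B_N^{-1}S_N$. The full argument is in Appendix \ref{app:clt}.
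\end{IEEEproof}

\begin{theorem}\label{th:clt}
Let Assumptions \ref{a1}--\ref{a7} hold. If $r<n$, then
\[
(I_n\otimes C_N\Pi_{N+1})\,\mathrm{vec}(X_{N+1}-\Theta)\toD\mathcal N(0,\sigma^2I_n\otimes MM^\top).
\]
If $r=n$, then
\[
(I_n\otimes C_N)\,\mathrm{vec}(X_{N+1}-\Theta)\toD\mathcal N(0,\sigma^2I_{dn}).
\]
\end{theorem}

\begin{IEEEproof}
We have $(\Pi_{N+1}-\Pi)\Tt_{N+1}=O(\delta_N^2)=o(\lambda_N)$. Therefore (\ref{eq:det}) yields
\begin{align}\label{eq:key}
\Pi_{N+1}(X_{N+1}-\Theta)=\Pi_{N+1}\Tt_{N+1}+O(\lambda_N)=\Pi\Tt_{N+1}+O(\lambda_N)\quad\mathrm{a.s.}
\end{align}
For $r<n$, it follows that
\[
C_N\Pi_{N+1}(X_{N+1}-\Theta)=\big(C_N\Pi G_N^{-1/2}\big)\big(G_N^{1/2}\Tt_{N+1}\big)+O(\lambda_N\|C_N\|).
\]
The remainder tends to zero in probability, since its implied constant is a.s.\ finite. By Lemma \ref{lem:clt} and Slutsky's theorem, the right side converges in distribution to $MZ$.

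For $r=n$, we have $\Pi_{N+1}\Theta_{N+1}=\Theta_{N+1}$, so (\ref{eq:det}) gives
\[
C_N(X_{N+1}-\Theta)=\big(C_NG_N^{-1/2}\big)\big(G_N^{1/2}\Tt_{N+1}\big)+O(\lambda_N\|C_N\|)\toD Z.
\]
Both claims follow from $\mathrm{vec}(AY)=(I_n\otimes A)\,\mathrm{vec}(Y)$.
\end{IEEEproof}

\begin{remark}
Theorem \ref{th:clt} contains both cases of Theorem 3 of \cite{fu}. For $r=n$, Assumptions \ref{a3} and \ref{a4} are not listed there, but Assumption 7 of \cite{fu} includes the latter, which implies the former. For $r<n$, \cite{fu} imposes two further conditions: the nonzero singular values of $\Theta$ are distinct, and
\[
\|C_N\|\sqrt{\log\lambda_{\max}(N)}\big/\lambda_{\min}(N)\toP0.
\]
Neither is used here. The second is in fact automatic, because its left side is $O(\delta_N^2\|C_N\|)$.
\end{remark}

\begin{remark}
Inserting Wedin's theorem into the proof in \cite{fu} would remove the Vandermonde system and leave the other steps in place. Here (\ref{eq:det}) also replaces the separate SVD computations made there for the error bound and for the limit law. Relations (\ref{eq:normal}) and (\ref{eq:key}) replace the analysis of the four sequences $Q_N,R_N,T_N,Z_N$ in that paper.
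\end{remark}

\section{An Illustrative Example}\label{sec:ex}

The following example shows why one should estimate the whole projector rather than individual singular vectors.

Let $d=n=3$, $\Theta=\mathrm{diag}\{1,1,0\}$, and $\mu<1$, with independent $\mathcal N(0,\sigma^2I_3)$ noises. For $j\geq1$ and $l=1,2,3$, let $\varphi_{3(j-1)+l}$ be $\sqrt j$ times the $l$-th column of $I_3$. Then $G_N$ is diagonal, $G_N/N^2\to I_3/18$, and $\delta_N$ is of order $\sqrt{\log N}/N$. Assumptions \ref{a1}--\ref{a7} hold with $\lambda_N=N^{-3/2}$, $B_N=C_N=G_N^{1/2}$, and $M=\Pi=\Theta$. Thus all three theorems apply.

When $3$ divides $N$, the estimate $\Theta_{N+1}$ is a multiple of $\Theta$ plus a matrix of independent, identically distributed centered Gaussian entries. The law of $u_1u_1^\top$ is then invariant under conjugation by rotations of the first two coordinates. Hence $u_1u_1^\top$ cannot converge to the projector onto a fixed line in the column space of $\Theta$. The vector-by-vector convergence used in \cite{fu} is unavailable, although $\Pi_{N+1}\to\Pi$.

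\section{Conclusions}\label{sec:con}

The oracle properties of the algorithm of \cite{fu} follow from one deterministic lemma and two classical properties of RLS, and they hold with repeated singular values. Lemma \ref{lem:det} uses the first stage only through its error bound. Extending the results to another first stage, such as a stochastic gradient or instrumental variable estimator, therefore calls only for analogues of Lemmas \ref{lem:rate} and \ref{lem:clt}.

\appendices

\section{Preliminary Results}\label{app:pre}

Besides L\'evy's continuity theorem and Slutsky's theorem, we use three standard facts.

\begin{fact}[Weyl; see \cite{horn}]\label{f:weyl}
For $A,B\in\R^{d\times n}$ and every $i$, $|\sigma_i(A)-\sigma_i(B)|\leq\|A-B\|$.
\end{fact}

This is immediate from $\sigma_i(A)=\max_{\dim V=i}\min_{x\in V,\|x\|=1}\|Ax\|$.

\begin{fact}[Chow \cite{chow}; Theorem 2.17 in \cite{hall}]\label{f:chow}
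Let $1\leq\gamma\leq2$, and let $\zeta_k$ be $\F_{k+1}$-measurable with $\E[\zeta_k|\F_k]=0$. If $\sum_k\E[|\zeta_k|^\gamma|\F_k]<\infty$ a.s., then $\sum_k\zeta_k$ converges a.s.
\end{fact}

Unconditional integrability need not be checked. Multiplying $\zeta_k$ by $\mathbb I\{\E[|\zeta_k|^\gamma|\F_k]\leq1\}$ ensures it and a.s.\ changes only finitely many terms.

\begin{fact}[Kronecker's lemma and Abel's test]\label{f:kron}
Let $T_k>0$ be nondecreasing, and let $\sum_kx_k/T_k$ converge. Then $\sum_{k\leq N}x_k$ is $o(T_N)$ if $T_N\to\infty$, and is bounded otherwise.
\end{fact}

By the conditional Jensen inequality, we may assume $2<\beta\leq3$ in Assumption \ref{a1}. Below we write $m_k\triangleq\E[\|\varepsilon_{k+1}\|^\beta|\F_k]$ and $m\triangleq\sup_km_k$.

\section{Proof of Lemma \ref{lem:rate}}\label{app:rate}

This is the Lyapunov argument of \cite{laiwei,chenguo,guo}, arranged so that one normalizer serves both martingale terms. Put
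\[
W_k=\tr\{\Tt_k^\top P_k^{-1}\Tt_k\},\qquad h_k=\Tt_k^\top\varphi_k,\qquad b_k=1-a_k=a_k\varphi_k^\top P_k\varphi_k.
\]
The Frobenius inner product of (\ref{eq:rec1}) and (\ref{eq:rec2}) is
\begin{align}
W_{k+1}&=W_k+h_k^\top\varepsilon_{k+1}+(a_kh_k+b_k\varepsilon_{k+1})^\top(\varepsilon_{k+1}-h_k)\nonumber\\
&=W_k-a_k\|h_k\|^2+2a_kh_k^\top\varepsilon_{k+1}+b_k\|\varepsilon_{k+1}\|^2.\label{eq:W}
\end{align}
Introduce the $\F_k$-measurable quantities
\[
\nu_k=\E[\|\varepsilon_{k+1}\|^2|\F_k]\leq m^{2/\beta},\qquad t_k=a_k\|h_k\|^2+b_k,\qquad T_k=1+\sum_{j\leq k}t_j,
\]
and the conditionally centered variables $\xi_k=2a_kh_k^\top\varepsilon_{k+1}$ and $\eta_k=b_k(\|\varepsilon_{k+1}\|^2-\nu_k)$. Summing (\ref{eq:W}) gives
\begin{align}\label{eq:sum}
W_{N+1}+T_N=W_1+1+\sum_{k\leq N}b_k(1+\nu_k)+\sum_{k\leq N}(\xi_k+\eta_k).
\end{align}

Since $a_k,b_k\in[0,1]$,
\[
\E[\xi_k^2|\F_k]\leq4m^{2/\beta}t_k,\qquad\E[|\eta_k|^{\beta/2}|\F_k]\leq2^{\beta/2}m\,t_k.
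\]
Moreover, $\sum_kt_k/T_k^\gamma\leq\int_1^\infty x^{-\gamma}dx<\infty$ for every $\gamma>1$. Lemma \ref{f:chow}, with $\gamma=2$ and $\gamma=\beta/2$, shows that $\sum_k\xi_k/T_k$ and $\sum_k\eta_k/T_k$ converge a.s. By Lemma \ref{f:kron}, the last sum in (\ref{eq:sum}) is at most $T_N+O(1)$. Cancelling $T_N$, we get
\[
\lambda_{\min}(N)\|\Tt_{N+1}\|^2\leq W_{N+1}=O\Big(1+\sum_{k\leq N}b_k\Big).
\]
Finally, $\det P_{k+1}=a_k\det P_k$, so
\[
\sum_{k\leq N}b_k\leq-\sum_{k\leq N}\log a_k=\log\det(\mu P_{N+1}^{-1})\leq d\log(\mu\lambda_{\max}(N)).
\]
By Remark \ref{re:tuning}, additive constants are $O(\log\lambda_{\max}(N))$. Hence $\|\Tt_{N+1}\|^2=O(\delta_N^2)$. \hfill$\blacksquare$

\section{Proof of Lemma \ref{lem:det}}\label{app:det}

We separate the singular values in the usual way \cite{bunea,cdc,fu}. By (\ref{eq:hyp}) and Lemma \ref{f:weyl}, $\delta_N\to0$ and $s_i=\sigma_i(\Theta)+O(\delta_N)$. The number $s_i-\lambda_Nw_i$ has the sign of $s_i(s_i+\delta_N)-\lambda_N$. For $i\leq r$, the product $s_i(s_i+\delta_N)$ tends to $\sigma_i(\Theta)^2>0$. For $i>r$, it is $O(\delta_N^2)=o(\lambda_N)$. Thus, for large $N$, the sign is positive for $i\leq r$ and negative for $i>r$.

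By (\ref{eq:X}) and (\ref{eq:r}), both ranks then equal $r$. Since $w_i\to1/\sigma_i(\Theta)$ for $i\leq r$, we also have
\[
X_{N+1}=\sum_{i\leq r}(s_i-\lambda_Nw_i)u_iv_i^\top=\Pi_{N+1}\Theta_{N+1}+O(\lambda_N).
\]

The projector bound is an elementary case of Wedin's theorem \cite{wedin} (see also \cite{luo}), which we prove directly. For $i\leq r$, apply $I_d-\Pi$ to $s_iu_i=\Theta v_i+\Tt_{N+1}v_i$. The term $\Theta v_i$ disappears, so $(I_d-\Pi)u_i=O(\delta_N)$. As both projectors have trace $r$,
\[
\|\Pi_{N+1}-\Pi\|^2=2r-2\sum_{i\leq r}u_i^\top\Pi u_i=2\sum_{i\leq r}\|(I_d-\Pi)u_i\|^2=O(\delta_N^2).
\]
This proves (\ref{eq:det}). \hfill$\blacksquare$

\section{Proof of Lemma \ref{lem:clt}}\label{app:clt}

By (\ref{eq:normal}), for large $N$,
\[
G_N^{1/2}\Tt_{N+1}=\big(B_N^{-1}G_N^{1/2}\big)^{-1}B_N^{-1}S_N-\mu^{-1}G_N^{-1/2}\Theta_{N+1}.
\]
The last term tends to zero a.s.\ by Lemma \ref{lem:rate} and Remark \ref{re:tuning}. In view of Assumption \ref{a6}, it suffices to prove $B_N^{-1}S_N\toD Z$. We use a compensated exponential, a classical device of martingale limit theory \cite{brown}.

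Fix $H\in\R^{d\times n}$. For $k\leq N$, put $z_k=H^\top B_N^{-1}\varphi_k$, so that $\tr\{H^\top B_N^{-1}S_N\}=\sum_{k\leq N}z_k^\top\varepsilon_{k+1}$. Suppressing the dependence on $N$, define the $\F_k$-measurable sums
\[
q_k=\frac{\sigma^2}{2}\sum_{j\leq k}\|z_j\|^2,\qquad\rho_k=\sum_{j\leq k}m_j\|z_j\|^\beta.
\]
With $q=\sigma^2\|H\|^2/2$, Assumption \ref{a6} gives
\begin{align}\label{eq:q}
q_N=\frac{\sigma^2}{2}\big\|H^\top B_N^{-1}G_N^{1/2}\big\|^2\toP q,\qquad
\rho_N\leq\frac{2m\,q_N}{\sigma^2}\max_{k\leq N}\|z_k\|^{\beta-2}\toP0.
\end{align}
Replace $z_k$ by the $\F_k$-measurable vector $z_k\mathbb I\{q_k+\rho_k\leq q+1\}$, and recompute the sums. With probability tending to one, no $z_k$ changes. We may therefore assume that $q_N+\rho_N\leq q+1$, while keeping the limits in (\ref{eq:q}).

For real $t$ and $x\geq0$, Taylor's formula gives
\begin{align*}
|e^{\ii t}-1-\ii t+t^2/2|&\leq\min\{t^2,|t|^3\}\leq|t|^\beta,\\
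|e^{-x}-1+x|&\leq\min\{x,x^2\}\leq x^{\beta/2}.
\end{align*}
Take $t=z_k^\top\varepsilon_{k+1}$ and $x=q_k-q_{k-1}$. Then $\E[t|\F_k]=0$ and $\E[t^2/2|\F_k]=x$. Since $x^{\beta/2}\leq\E[|t|^\beta|\F_k]\leq m_k\|z_k\|^\beta$, we obtain
\begin{align}\label{eq:step}
\big|\E[e^{\ii z_k^\top\varepsilon_{k+1}}|\F_k]-e^{-(q_k-q_{k-1})}\big|\leq2m_k\|z_k\|^\beta.
\end{align}

Let $L_k=\exp\big(q_k+\ii\sum_{j\leq k}z_j^\top\varepsilon_{j+1}\big)$, with $L_0=1$. Because $L_{k-1}$ is $\F_k$-measurable, $|\E[L_k-L_{k-1}|\F_k]|$ equals $e^{q_k}$ times the left side of (\ref{eq:step}). Summing over $k$ gives $|\E L_N-1|\leq2e^{q+1}\E\rho_N$. Hence
\[
\Big|e^q\,\E\exp\Big(\ii\sum_{k\leq N}z_k^\top\varepsilon_{k+1}\Big)-1\Big|\leq\E|e^q-e^{q_N}|+2e^{q+1}\E\rho_N\longrightarrow0
\]
by (\ref{eq:q}) and bounded convergence. Thus the characteristic function of $B_N^{-1}S_N$ at $H$ tends to $e^{-\sigma^2\|H\|^2/2}$, which is that of $Z$. L\'evy's continuity theorem completes the proof. \hfill$\blacksquare$

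\begin{thebibliography}{99}

\bibitem{bach}
Francis~R. Bach.
\newblock Consistency of trace norm minimization.
\newblock {\em Journal of Machine Learning Research}, 9:1019--1048, 2008.

\bibitem{brown}
B.~M. Brown.
\newblock Martingale central limit theorems.
\newblock {\em The Annals of Mathematical Statistics}, 42:59--66, 1971.

\bibitem{bunea}
Florentina Bunea, Yiyuan She, and Marten~H. Wegkamp.
\newblock Optimal selection of reduced rank estimators of high-dimensional matrices.
\newblock {\em The Annals of Statistics}, 39:1282--1309, 2011.

\bibitem{cai}
Jian-Feng Cai, Emmanuel~J. Cand{\`e}s, and Zuowei Shen.
\newblock A singular value thresholding algorithm for matrix completion.
\newblock {\em SIAM Journal on Optimization}, 20:1956--1982, 2010.

\bibitem{chenguo}
Han-Fu Chen and Lei Guo.
\newblock {\em Identification and Stochastic Adaptive Control}.
\newblock Birkh\"auser, 1991.

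\bibitem{cdc}
Kun Chen, Hongbo Dong, and Kung-Sik Chan.
\newblock Reduced rank regression via adaptive nuclear norm penalization.
\newblock {\em Biometrika}, 100:901--920, 2013.

\bibitem{choudhury}
Mayukh Choudhury, Debraj Das, and Arindam Chatterjee.
\newblock Low rank matrix estimation and asymptotic theory of bootstrap.
\newblock {\em arXiv:2612.09850}, 2026.

\bibitem{chow}
Yuan~Shih Chow.
\newblock Local convergence of martingales and the law of large numbers.
\newblock {\em The Annals of Mathematical Statistics}, 36:552--558, 1965.

\bibitem{fu}
Yanxin Fu, Junbao Zhou, Yu~Hu, and Wenxiao Zhao.
\newblock Online algorithms for recovery of low-rank parameter matrix in non-stationary stochastic systems.
\newblock {\em arXiv:2506.19299}, 2025.

\bibitem{guo}
Lei Guo.
\newblock Convergence and logarithm laws of self-tuning regulators.
\newblock {\em Automatica}, 31:435--450, 1995.

\bibitem{hall}
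Peter Hall and Christopher~C. Heyde.
\newblock {\em Martingale Limit Theory and Its Application}.
\newblock Academic Press, 1980.

\bibitem{horn}
Roger~A. Horn and Charles~R. Johnson.
\newblock {\em Matrix Analysis}.
\newblock Cambridge University Press, second edition, 2012.

\bibitem{laiwei}
Tze~Leung Lai and Ching~Zong Wei.
\newblock Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems.
\newblock {\em The Annals of Statistics}, 10:154--166, 1982.

\bibitem{luo}
Yuetian Luo, Rungang Han, and Anru~R. Zhang.
\newblock A Schatten-$q$ low-rank matrix perturbation analysis via perturbation projection error bound.
\newblock {\em arXiv:2008.01312}, 2020.

\bibitem{vu}
Trung Vu, Evgenia Chunikhina, and Raviv Raich.
\newblock Perturbation expansions and error bounds for the truncated singular value decomposition.
\newblock {\em arXiv:2009.07542}, 2020.

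\bibitem{wang}
Ziming Wang and Xinghua Zhu.
\newblock An efficient sparse identification algorithm for stochastic systems with general observation sequences.
\newblock {\em arXiv:2404.00199}, 2024.

\bibitem{wedin}
Per-{\AA}ke Wedin.
\newblock Perturbation bounds in connection with singular value decomposition.
\newblock {\em BIT}, 12:99--111, 1972.

\bibitem{zhao}
Wenxiao Zhao, George~G. Yin, and Er-Wei Bai.
\newblock Sparse system identification for stochastic feedback control systems.
\newblock {\em arXiv:1909.00972}, 2019.

\bibitem{zheng}
Fr\'ed\'eric Zheng, Yassir Jedra, and Alexandre Prouti\`ere.
\newblock Near-optimal rank adaptive inference of high dimensional matrices.
\newblock In {\em International Conference on Artificial Intelligence and Statistics}, 2026. arXiv:2510.08117.

\end{thebibliography}

\end{document}
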